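\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\bH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vc}{VC}

\title{A Counting Proof of the Learning Bound\\ for Collections of Concept Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Pour and Ben-David: one learner can compete with every member of a collection of partial concept classes, at a cost set by the VC dimension of that member and the growth parameter of the collection. The original proof combines one-inclusion graphs, boosting and sample compression. Ours rests on a count of subsamples and a telescoping sum, and quotes only the Sauer--Shelah lemma and the Hoeffding--Azuma inequality. It also improves the factor $\log^2 m$ in the bound to $\log m$, and gives a distribution-dependent bound for the same learner.
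\end{abstract}

\section{Introduction}

We revisit a question of non-uniform learning: given a possibly uncountable collection $\bH$ of concept classes, how well can one learner compete with all of them? Pour and Ben-David \cite{PB25} showed that no prior weighting of the classes is needed. It is enough to control a growth parameter $\tau_{\bH}(m)$, the number of classes that can be told apart on $m$ points. Their proof attaches a one-inclusion learner to each class, boosts it into a compression scheme, and establishes a generalization bound for all of these schemes together.

That machinery is there because the concepts may be partial, that is, undefined at some points. Empirical risk minimization fails for partial classes, and a partial class of VC dimension one need not extend to any total class of finite VC dimension \cite{AHHM22}. The Sauer--Shelah lemma still applies, but only to the behaviours that are defined on every point under consideration.

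Our observation is that these behaviours suffice, provided they are counted on all subsamples. Let the \emph{score} of a sample be the size of its largest subsample that is fitted by a class of low complexity. If a large subsample is fitted, then so are all of its many subsamples. A first-moment count therefore shows that $n$ randomly labelled points score little more than $n/2$. In contrast, $n$ true examples score at least about $n(1-\err(h))$, for any $h$ in a class of low complexity.

Now exchange the randomly labelled points for the true examples, one at a time. The average exchange raises the score by at least about $1/2-\err(h)$. This gain is also the advantage over guessing of a predictor that favours the label with the higher score. The predictor thus has error at most about $\err(h)$, and no learner for an individual class is ever built. Section~\ref{sec:comparison} compares this argument with earlier ones and credits the ideas it borrows.

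\section{Learning from a Collection of Partial Concept Classes}\label{sec:main}

This section fixes the setting, which is that of \cite{PB25}, and states the results.

A partial concept class is a set $\cH\subseteq\{0,1,\star\}^{\cX}$. We take classes and collections to be nonempty. For a distribution $\cD$ on $\cX\times\{0,1\}$, let $\err(h,\cD)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$, so that $\star$ is always a mistake, and let $\err(\cH,\cD)=\inf_{h\in\cH}\err(h,\cD)$. Samples are sequences, with repetitions allowed, and $\subseteq$ means ``is a subsequence of''. A class \emph{realizes} a sample if one of its members labels every example correctly. As usual, we assume that the functions of the data that appear are measurable.

For a sequence of points $U$, let $\cH_{|U}\subseteq\{0,1\}^{|U|}$ be the set of $\star$-free patterns that members of $\cH$ produce on $U$. The class \emph{shatters} $U$ if $\cH_{|U}=\{0,1\}^{|U|}$. We write $\vc(\cH)$ for the supremum of the lengths of shattered sequences, and $\vc(\cH,U)$ for the largest length of a shattered subsequence of $U$.

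\begin{definition}[Growth parameter \cite{PB25}]
Two classes $\cH,\cH'$ are \emph{equivalent on $U$} if $\cH_{|V}=\cH'_{|V}$ for every $V\subseteq U$. The number of equivalence classes into which this relation splits $\bH$ is $\tau_{\bH}(U)$, and $\tau_{\bH}(m)=\max_{U\in\cX^m}\tau_{\bH}(U)$.
\end{definition}

By definition, neither $\tau_{\bH}(U)$ nor $\vc(\cH,U)$ increases when points are removed from $U$. In particular, $\tau_{\bH}(m)$ is non-decreasing in $m$. We apply both notations to labelled samples by ignoring the labels.

\begin{theorem}\label{thm:main}
Every collection $\bH$ of partial concept classes admits a deterministic learner $\cA$, with $\{0,1\}$-valued predictions, such that for all $\cD$, $\delta\in(0,1)$ and $m\ge2$, with probability at least $1-\delta$ over $S\sim\cD^m$,
\[
\err(\cA(S),\cD)\le\inf_{\cH\in\bH}\left\{\err(\cH,\cD)+20\sqrt{\frac{(\vc(\cH)+1)\ln m+\ln\tau_{\bH}(m)+\ln(1/\delta)}{m}}\right\}.
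\]
\end{theorem}

The main theorem of \cite{PB25} follows. Its factor $\log^2m$ vanishes at $m=1$, so it too is read for $m\ge2$.

\begin{corollary}[Main theorem of \cite{PB25}]\label{cor:source}
Every collection $\bH$ of partial concept classes admits a deterministic learner $\cA$, with $\{0,1\}$-valued predictions, such that for all $\cD$, $\delta\in(0,1)$ and $m\ge2$, with probability at least $1-\delta$ over $S\sim\cD^m$,
\[
\err(\cA(S),\cD)\le\inf_{\cH\in\bH}\left\{\err(\cH,\cD)+O\left(\sqrt{\frac{(\vc(\cH)+\log\tau_{\bH}(2m))\log^2m+\log(1/\delta)}{m}}\right)\right\}.
\]
\end{corollary}

The learner cuts the sample into three blocks and treats the labels of the first as fair coins. It slides a window from the first block to the second. At each position it compares the expected scores obtained by adding the test point with label $0$ and with label $1$. It averages these comparisons and applies a threshold. The third block is used to choose the threshold and the complexity level in the score. Section~\ref{sec:growth} defines and bounds the score, and Appendix~\ref{app:proofs} completes the proofs.

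The worst-case parameters can be replaced by their typical values. Let $\vc(\cH,\cD,m,\delta)$ and $\tau_{\bH}(m,\cD,\delta)$ be the least integers that bound $\vc(\cH,S)$ and $\tau_{\bH}(S)$, respectively, with probability at least $1-\delta$ over $S\sim\cD^m$. The next statement is the counterpart of the distribution-dependent theorem of \cite{PB25}.\footnote{There, $\vc(\cH,S)$ is defined as the VC dimension of $\cH_{|S}$. The two definitions agree for total classes. For partial classes we use the version that also bounds the dimension on subsamples of $S$, a property that their proof uses as well. Theorem~\ref{thm:main} and Corollary~\ref{cor:source} are unaffected.}

\begin{theorem}\label{thm:data}
Theorem~\ref{thm:main} remains true, for the same learner, with $\vc(\cH,\cD,m,\delta/4)$ in place of $\vc(\cH)$ and $\tau_{\bH}(m,\cD,\delta/4)$ in place of $\tau_{\bH}(m)$.
\end{theorem}

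\subsection{Comparison with Earlier Proofs}\label{sec:comparison}

\noindent\textbf{Compression.}
The proof in \cite{PB25} follows the treatment of a single partial class in \cite{AHHM22}. It uses the leave-one-out bound for one-inclusion graphs \cite{HLW94}, a boosting theorem, and the reduction from agnostic to realizable compression \cite{DMY16}. It then derives a generalization lemma for families of compression schemes from Bernstein-type uniform convergence. None of these steps is needed here.

\medskip\noindent\textbf{Chaining.}
The closest work in method is that of Zou \cite{Zou26}, who obtains the optimal rate $\sqrt{(\vc(\cH)+\log(1/\delta))/m}$ for a single partial class. In that case his bound is sharper than Theorem~\ref{thm:main} by a logarithmic factor. The two proofs share an outline: bound how well random labels can be fitted, then predict from differences of optimal fits. For the first part, Zou uses the approximate disambiguation theorem of \cite{AHMW26}, builds real-valued approximations at every scale, and applies chaining. We use the count in Lemma~\ref{lem:random} instead, and it handles a collection as easily as one class. For the second part, Zou constructs a leave-one-out rule by integrating over a noise rate and then converts it to a PAC learner. The sliding window in Lemma~\ref{lem:window} gives a high-probability bound directly.

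\medskip\noindent\textbf{Borrowed ideas.}
Predicting from the difference of two values of a potential, averaged over random labels, goes back to Cover \cite{Cov65}; see \cite{CS13,RS16}, and \cite{WSS24} for a version with an unknown marginal. Hybrids of random and true labels are used by Vadhan \cite{Vad17} and by Kothari and Livni \cite{KL18}. They apply the hybrids to a binary test and obtain a weak learner, which must then be boosted. The pairing of a forward and a backward martingale is taken from \cite{ACSZ23,DKY25}, and derandomization by a threshold appears in \cite{MQZ26,Zou26}. Expanding an exponential moment over subsets is familiar from proofs of Chernoff bounds \cite{IK10}. Our contribution is to apply that expansion to realizable subsamples, and to combine it with the sliding window into a direct proof.

\section{The Growth Parameter and Random Labels}\label{sec:growth}

Fix integers $n,k\ge1$. All samples in this section have at most $n$ examples. We use the Sauer--Shelah lemma \cite{Sau72,She72} in the following form: if $r\le n$ and a subset of $\{0,1\}^r$ shatters no set of more than $d$ coordinates, then it has at most $(n+1)^d$ elements.

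\begin{definition}[Simple samples and the score $\Phi_k$]
A sample $T$ is \emph{$k$-simple} if it is realized by some $\cH\in\bH$ with
\[
\tau_{\bH}(T)\,(n+1)^{\vc(\cH,T)}\le e^k .
\]
The \emph{score} $\Phi_k(Z)$ of a sample $Z$ is the size of its largest $k$-simple subsample.
\end{definition}

The empty sample is $k$-simple, so the score is well defined. It does not depend on the order of the examples.

\begin{claim}\label{claim:simple}
(i) Every subsample of a $k$-simple sample is $k$-simple.
(ii) Every sequence $U$ of at most $n$ points has at most $e^k$ labellings that are $k$-simple.
\end{claim}

\begin{proof}
For (i), use the same class $\cH$ and the monotonicity of $\tau_{\bH}(\cdot)$ and $\vc(\cH,\cdot)$. For (ii), each $k$-simple labelling lies in a set $\cH_{|U}$ that, by the Sauer--Shelah lemma, has at most $(n+1)^{\vc(\cH,U)}\le e^k/\tau_{\bH}(U)$ elements. There are at most $\tau_{\bH}(U)$ distinct sets $\cH_{|U}$.
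\end{proof}

Write $Z+z$ for the sample $Z$ with the example $z$ added. By part (i),
\begin{equation}\label{eq:step}
0\le\Phi_k(Z+z)-\Phi_k(Z)\le1 .
\end{equation}

\begin{lemma}[Random labels score about one half]\label{lem:random}
Let $Z$ consist of $n$ fixed points with independent, uniformly random labels. Then $\E\,\Phi_k(Z)\le n/2+\sqrt{nk/2}$.
\end{lemma}

\begin{proof}
Let $s>0$ and $\lambda=e^s-1$, and write $Z_I$ for the subsample at the positions $I\subseteq[n]$. All subsamples of a largest $k$-simple subsample are $k$-simple, so the binomial theorem gives
\[
e^{s\Phi_k(Z)}=(1+\lambda)^{\Phi_k(Z)}\le\sum_{I\subseteq[n]}\lambda^{|I|}\,\mathbf 1\{Z_I\text{ is $k$-simple}\}.
\]
By Claim~\ref{claim:simple}(ii), $Z_I$ is $k$-simple with probability at most $e^k2^{-|I|}$. Jensen's inequality now gives
\[
e^{s\,\E\Phi_k(Z)}\le e^k\Bigl(1+\frac\lambda2\Bigr)^n=e^{k+ns/2}\cosh^n(s/2)\le e^{k+ns/2+ns^2/8}.
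\]
Hence $\E\,\Phi_k(Z)\le n/2+k/s+ns/8$. Take $s=\sqrt{8k/n}$.
\end{proof}

\section{Applications}

The collections studied in \cite{PB25} have polynomial growth, $\tau_{\bH}(m)=O(m^b)$. That paper obtains $b=1$ for hierarchical clustering, $b=2$ for similarity and Lipschitz constraints, and $b=3$ for contrastive constraints. For any such collection with $b\ge1$, Theorem~\ref{thm:main} bounds the excess error relative to each $\cH\in\bH$ by
\[
O\left(\sqrt{\frac{(\vc(\cH)+b)\log m+\log(1/\delta)}{m}}\right).
\]
Thus $\log m$ replaces $\log^2m$ in these applications as well. We make no claim of computational efficiency.

\appendix
\section{Deferred Proofs from Section~\ref{sec:main}}\label{app:proofs}

We use the Hoeffding--Azuma inequality \cite{Hoe63,Azu67} in the following form. Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $M=\frac1n\sum_t(\xi_t-\E[\xi_t\mid\mathcal F_{t-1}])$. For $\varepsilon>0$, each of the events $M>\varepsilon$ and $M<-\varepsilon$ has probability at most $e^{-2n\varepsilon^2}$. This includes the case of independent variables.

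\medskip\noindent\textbf{The learner.}
Allow examples $(x,?)$ whose label is blank. The score of a sample with blanks is its expected score when the blanks are filled by independent fair coins. This is a finite average, so it is deterministic and still satisfies \eqref{eq:step}.

Given $S=((x_i,y_i))_{i\le m}$ with $m\ge3$, let $n=\lfloor m/3\rfloor$ and set
\[
w_i=(x_i,?)\quad(1\le i\le n),\qquad w_i=(x_i,y_i)\quad(n<i\le2n).
\]
Write $w_{a:b}=(w_a,\dots,w_b)$, which is empty if $b<a$. For $k\in[n]$, define the gain of an example $z$ at position $t\in[n]$ by
\[
g_t(z)=\Phi_k(w_{t+1:t+n-1}+z)-\Phi_k(w_{t+1:t+n-1})\in[0,1],
\]
where we suppress $k$ in the notation, and let
\[
q_k(x,y)=\frac12+\frac1n\sum_{t=1}^n\bigl(g_t(x,y)-g_t(x,?)\bigr).
\]
Since $g_t(x,?)$ is the mean of $g_t(x,0)$ and $g_t(x,1)$, the numbers $q_k(x,0)$ and $q_k(x,1)$ are nonnegative and sum to one. The learner forms the $n^2$ classifiers
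\[
f_{k,j}(x)=\mathbf 1\{q_k(x,1)\ge j/n\},\qquad k,j\in[n],
\]
and returns one with the fewest mistakes on examples $2n+1,\dots,3n$, breaking ties in a fixed order.

\begin{lemma}[Sliding the window]\label{lem:window}
Fix $k\in[n]$ and $\varepsilon>0$. With probability at least $1-2e^{-2n\varepsilon^2}$ over $S\sim\cD^m$,
\[
\E_{(x,y)\sim\cD}\,q_k(x,y)\ge\frac{\Phi_k(w_{n+1:2n})}{n}-\sqrt{\frac{k}{2n}}-2\varepsilon .
\]
\end{lemma}

\begin{proof}
The function $g_t$ depends only on the $w_i$ with $t<i<t+n$. Reveal $w_1,\dots,w_{2n}$ from left to right. Then $g_t$ is known before $w_{t+n}$ is revealed, so $g_t(w_{t+n})$ has conditional mean $\E_{(x,y)\sim\cD}\,g_t(x,y)$. Now reveal them from right to left instead. Then $g_t$ is known before $w_t$ is revealed, so $g_t(w_t)$ has conditional mean $\E_{(x,y)\sim\cD}\,g_t(x,?)$. Apply the Hoeffding--Azuma inequality once in each direction. With the stated probability,
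\[
\E_{(x,y)\sim\cD}\,q_k(x,y)\ge\frac12+\frac1n\sum_{t=1}^n\bigl(g_t(w_{t+n})-g_t(w_t)\bigr)-2\varepsilon .
\]
The $t$-th summand equals $\Phi_k(w_{t+1:t+n})-\Phi_k(w_{t:t+n-1})$, so the sum telescopes to $\Phi_k(w_{n+1:2n})-\Phi_k(w_{1:n})$. All labels in $w_{1:n}$ are blank, so $\Phi_k(w_{1:n})\le n/2+\sqrt{nk/2}$ by Lemma~\ref{lem:random}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
For $m=2$ the bound exceeds one, so let $m\ge3$. Fix $\cH\in\bH$ of finite VC dimension (if there is none, there is nothing to prove) and $h\in\cH$. Put
\[
k=1+\bigl\lfloor\vc(\cH)\ln(n+1)+\ln\tau_{\bH}(m)\bigr\rfloor,
\qquad
\varepsilon=\sqrt{\frac{\ln(10n^2/\delta)}{2n}} .
\]
We show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:goal}
\err(\cA(S),\cD)\le\err(h,\cD)+\sqrt{k/n}+1/n+5\varepsilon .
\end{equation}
This is trivial if $k>n$, so assume $k\le n$.

Let $T$ consist of the examples in $w_{n+1:2n}$ that $h$ labels correctly. By the choice of $k$, the sample $T$ is $k$-simple, so $\Phi_k(w_{n+1:2n})\ge|T|$. Also, $|T|/n\ge1-\err(h,\cD)-\varepsilon$ except with probability $e^{-2n\varepsilon^2}$. By Lemma~\ref{lem:window}, except with probability $3e^{-2n\varepsilon^2}$,
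\[
1-\E_{(x,y)\sim\cD}\,q_k(x,y)\le\err(h,\cD)+\sqrt{k/n}+3\varepsilon .
\]

For every $(x,y)$, the fraction of $j\in[n]$ with $f_{k,j}(x)=y$ is within $1/n$ of $q_k(x,y)$. Averaging over $\cD$ shows that some $j$ satisfies
\[
\err(f_{k,j},\cD)\le1-\E_{(x,y)\sim\cD}\,q_k(x,y)+1/n .
\]
The third block is independent of the $n^2$ classifiers. Except with probability $2n^2e^{-2n\varepsilon^2}$, it estimates all of their errors to within $\varepsilon$, and then $\err(\cA(S),\cD)\le\err(f_{k,j},\cD)+2\varepsilon$. The failure probabilities sum to at most $(2n^2+3)e^{-2n\varepsilon^2}\le\delta/2$. This proves \eqref{eq:goal}.

Let $B(\cH)\ge1$ be the numerator under the square root in the theorem. We have $n\ge m/5$, $k\le B(\cH)$ and $10n^2\le m^3$. Hence the right side of \eqref{eq:goal} is at most $\err(h,\cD)+19\sqrt{B(\cH)/m}$. This quantity does not depend on $S$, so we may choose $(\cH,h)$ at the outset to bring it within $1/m$ of its infimum. Raising $19$ to $20$ absorbs the $1/m$. \hfill\qed

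\medskip\noindent\textbf{Proof of Corollary~\ref{cor:source}.}
Suppose that $\vc(\cH)+\ln\tau_{\bH}(2m)$ is positive for every $\cH\in\bH$. It is then at least $\ln2$, and Theorem~\ref{thm:main} gives the bound because $\tau_{\bH}(m)\le\tau_{\bH}(2m)$ and $m\ge2$.

Otherwise $\tau_{\bH}(2m)=1$ and some class has VC dimension zero. At each point $x$, all classes then allow the same set of binary labels, and this set has at most one element. Predict that element, or $0$ if there is none. This classifier errs only where every member of every class errs, so it has no excess error. \hfill\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:data}.}
Repeat the proof of Theorem~\ref{thm:main} for an arbitrary $\cH\in\bH$, defining $k$ and $B(\cH)$ with the two new parameters. The old parameters served only to make $T$ $k$-simple. Since $T\subseteq S$, it is still $k$-simple whenever $\vc(\cH,S)\le\vc(\cH,\cD,m,\delta/4)$ and $\tau_{\bH}(S)\le\tau_{\bH}(m,\cD,\delta/4)$. Both hold with probability at least $1-\delta/2$, so the total failure probability is at most $\delta$. \hfill\qed

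\end{document}
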